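\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.8in]{geometry}
\usepackage{amssymb,amsthm,times}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assump}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\ul}{\underline{\ell}}

\begin{document}

\title[Hybrid barrier strategies in the controlled dual model]{Hybrid barrier strategies in the controlled dual model: nonlinear scale functions and a characterization of Poissonian decision times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
P\'erez and Yamazaki \cite{PY} showed that a hybrid of periodic and continuous barrier strategies solves the dividend problem for a spectrally positive L\'evy process with Poissonian decision times. We let the firm also choose, at every instant, its drift, volatility, L\'evy measure and running payoff from a menu. The menu must satisfy uniform moment bounds, uniformly exclude subordinators, and contain a profitable choice. No convexity is assumed. Dividends paid outside the decision times may bear extra proportional and fixed costs. We prove that hybrid barrier strategies remain optimal, and obtain the barriers, directly or as limits, from a nonlinear scale function. We then prove that this property characterizes the Poisson process among renewal processes: for any other renewal decision times, barriers fail to be optimal in the purely periodic problem for some menu with three choices. For equally spaced times and Erlang times of order at least two, a menu with two choices and no running payoff suffices.

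\smallskip
\noindent AMS 2020 Subject Classifications: 60G51, 93E20, 91G05
\end{abstract}

\maketitle

\section{Introduction}

De Finetti's problem asks how a firm should distribute its surplus so that the expected net present value (NPV) of the dividends paid before ruin is as large as possible. When the surplus has downward jumps, the answer can be a strategy with several bands \cite{AM}. In the \emph{dual model}, where the surplus is a spectrally positive L\'evy process, it has repeatedly turned out to be of \emph{barrier type}, whatever the L\'evy measure \cite{ALW1,BKY1,BKY2,CPY,PY0,PY}. These results are proved by computing the NPV of a candidate strategy from fluctuation identities. The method needs the noise driving the surplus to be fixed in advance and, for periodic dividends, the decision times to be Poissonian. The latter assumption is usually seen as a first step toward Erlang and equally spaced times \cite{ACT,ALW2}.

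In this paper, we ask which of these two assumptions the barrier form depends on. We work with the hybrid problem of Avanzi et al.\ \cite{ATW} and P\'erez and Yamazaki \cite{PY}. Periodic dividends are paid at the decision times. Extraordinary dividends can be paid at any time, but only a fraction $\beta\le1$ of them is received, and, as in \cite{ALW2}, each may bear a fixed cost $K\geq0$. In addition, the firm chooses how to operate. At every instant it selects from a menu a \emph{mode}, which consists of a spectrally positive L\'evy triplet and a running payoff. We require uniform moment bounds, a uniform exclusion of subordinators, and one profitable mode (Assumption \ref{assump}). The problem is not a concave one, and its Hamilton--Jacobi--Bellman equation is fully nonlinear and nonlocal.

Our objective is to show that the first assumption can be dropped, and that the second then cannot. With Poissonian decision times of rate $r$ and discount rate $q$, a \emph{hybrid barrier strategy} is optimal for every such menu, in the sense that the full value is obtained by paying dividends in this way and optimizing only over the modes (Theorem \ref{thm_main}). This strategy pays extraordinary dividends precisely when $\beta>r/(q+r)$, whatever the menu. For every other renewal process of decision times, and for $\beta=0$ in particular, there is a menu with three modes for which the optimal periodic decision is not of barrier type (Theorem \ref{thm_converse}). For equally spaced times and Erlang times of order at least two, this already happens with two modes and no running payoff.

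The proofs proceed in the following steps.
\begin{enumerate}
\item We first define a \emph{nonlinear scale function} $Z$, under the temporary assumption that the volatilities are bounded away from zero. It solves a Volterra equation that starts at the upper barrier and runs downward. The periodic dividends enter this equation only through the scalar function $f(p)=qp-r(1-p)^+$. Comparing $Z$ with its own translates gives the monotonicity that the linear theory reads off from explicit formulas.
\item We next select the barriers. When $K=0$, the upper barrier is the root of one scalar equation, and its distance from the periodic barrier is determined by the point where $Z$ reaches $1$. When $K>0$, there is one further parameter.
\item We then verify optimality. Our estimates do not involve a lower bound on the volatility, so the temporary assumption can be removed.
\item Finally, we treat the other renewal processes. For these, the expected discount factor up to the next decision time depends on the time elapsed since the last one. We design modes that turn any such dependence into a reward for keeping a reserve above a certain size.
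\end{enumerate}

Dividends and operating decisions have been optimized jointly in particular models, such as finite menus of Brownian motions \cite{RS}, investment in the arrival rate of gains \cite{FZ}, and reinsurance combined with periodic dividends \cite{PR}. For a single Brownian mode, the hybrid problem with $K>0$ was solved in \cite{ALW2}. The results that we know for non-Poissonian decision times with continuously monitored surplus are positive. Barriers are optimal for Brownian motion with Erlang(2) times \cite{ATW2}, and for general renewal times when capital injections prevent ruin \cite{Noba}. A distributional characterization of barrier optimality is studied in \cite{Miao}, where the renewal process generates claims rather than decision times. The idea of measuring the value function downward from the barrier, and the extra parameter in step (2), come from Bayraktar et al.\ \cite{BKY1,BKY2}. The comparison with translates is in the spirit of the sliding method \cite{BN}, and step (3) is a vanishing viscosity argument.

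Section \ref{sec_problem} formulates the problem, and Section \ref{sec_hybrid} defines the hybrid barrier strategies. Section \ref{sec_verif} gives the verification lemma. Sections \ref{sec_scale} to \ref{sec_converse} carry out the four steps above. Two proofs are postponed to the appendices.

Throughout, $x^+:=x\vee0$ and $\inf\varnothing=\infty$. Derivatives at the endpoints of an interval are one-sided.

\section{Problem formulation}\label{sec_problem}

\subsection{Controlled spectrally positive L\'evy processes}
Let $B$ be a Brownian motion, and let $\mathcal N$ be a Poisson random measure on $(0,\infty)^2$ with Lebesgue intensity and compensated version $\widetilde{\mathcal N}$. Let $0=T_0<T_1<\cdots$ be a renewal process whose gaps have distribution $F$ on $(0,\infty)$. These three objects are independent, and $\mathbb F$ is the augmented filtration they generate. We call $T_1,T_2,\ldots$ the \emph{decision times}.

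A \emph{menu} is a measurable space $A$ of modes, together with measurable coefficients $\mu_\alpha,\rho_\alpha\in\R$, $\sigma_\alpha\geq0$ and $j_\alpha(u)\geq0$, for $\alpha\in A$ and $u>0$. An \emph{operating policy} is a predictable $A$-valued process $(\alpha(t))$. Under it, the surplus before dividends is
\[
X(t)=x+\int_0^t\mu_{\alpha(s)}\diff s+\int_0^t\sigma_{\alpha(s)}\diff B(s)+\int_0^t\!\!\int_0^\infty j_{\alpha(s)}(u)\widetilde{\mathcal N}(\diff s,\diff u),
\]
and a running payoff accrues at the rate $\rho_{\alpha(t)}$. If the mode $\alpha$ is held fixed, then $X$ is a L\'evy process without negative jumps and with mean rate $\mu_\alpha$. Its L\'evy measure $\Pi_\alpha$ is the image of Lebesgue measure under $j_\alpha$, restricted to $(0,\infty)$, and every L\'evy measure on $(0,\infty)$ is of this form. Its Laplace exponent is
\[
\psi_\alpha(\lambda)=-\mu_\alpha\lambda+\frac{\sigma_\alpha^2}2\lambda^2+\int_{(0,\infty)}(\e^{-\lambda z}-1+\lambda z)\Pi_\alpha(\diff z),\qquad\lambda\geq0.
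\]

\begin{assump}\label{assump}
We assume the following.
\begin{enumerate}
\item $M:=\sup_\alpha\{|\mu_\alpha|+|\rho_\alpha|+\sigma_\alpha^2+\int(z\wedge z^2)\Pi_\alpha(\diff z)\}<\infty$, and $\sup_\alpha\int_{(0,\delta)}z^2\Pi_\alpha(\diff z)\to0$ as $\delta\downarrow0$.
\item $\inf_\alpha\psi_\alpha(\lambda)>0$ for some $\lambda>0$.
\item Some mode $\alpha_0$ has $\mu_{\alpha_0}>0$ and $\rho_{\alpha_0}\geq0$.
\end{enumerate}
\end{assump}

Conditions of the form (1) are used for nonlinear L\'evy processes in \cite{NN}. For a finite menu, (1) and (2) say only that every mode has finite mean and that no mode has nondecreasing paths.

Let $q>0$ be the discount rate. Since $\psi_\alpha$ is convex and vanishes at zero, we can fix $\lambda>0$ such that
\begin{equation}\label{lambda}
\psi_\alpha(\lambda)\geq q,\qquad\alpha\in A.
\end{equation}
We also put $m(p):=\sup_\alpha(\rho_\alpha+p\mu_\alpha)$. By (3), $m(p)>0$ for $p>0$.

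\subsection{Problem}
Fix $0\le\beta\le1$ and $K\geq0$. A strategy $\pi$ consists of an operating policy and two nondecreasing, right-continuous, adapted processes $L_p$ and $L_c$ that vanish at $0-$. The periodic dividends $L_p$ increase only by jumps at the decision times. The extraordinary dividends $L_c$, called continuous dividends in \cite{PY}, may increase at any time. If $K>0$, we require $L_c$ to be a step process. When both are paid at the same time, the periodic dividend is paid first.

The surplus is $U:=X-L_p-L_c$, and no payment may make it negative. All processes are stopped at the ruin time $\tau:=\inf\{t\geq0:U(t)=0\}$. The payoff up to time $t$ is
\[
J(t):=\int_0^{t\wedge\tau}\e^{-qs}\rho_{\alpha(s)}\diff s+\int_{[0,t]}\e^{-qs}\big(\diff L_p(s)+\beta\diff L_c(s)\big)-K\sum_{s\le t}\e^{-qs}1_{\{\Delta L_c(s)>0\}}.
\]
The expected NPV of $\pi$ is $v_\pi(x):=\E_x[J(\infty)]$, and the value function is $v(x):=\sup_\pi v_\pi(x)$. Integration by parts applied to $\e^{-qt}U(t)$ gives, for every strategy,
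\begin{equation}\label{budget}
\E_x\Big[\int_{[0,\infty)}\e^{-qt}\diff(L_p+L_c)(t)+q\int_0^\infty\e^{-qt}U(t)\diff t\Big]\le x+\frac Mq.
\end{equation}
In particular, $v$ is finite.

\begin{remark}
A single mode with $\rho=0$ and $K=0$ gives the problem of \cite{PY}. Lowering the drift by $\delta$ in exchange for a running payoff describes dividends paid at a bounded rate $\delta$, as in \cite{CPY}, and the payoff may be any bounded measurable function of $\delta$. Lowering the drift in exchange for another L\'evy measure describes spending on research, as in \cite{FZ}. A penalty $P\geq0$ at ruin is equivalent to adding $qP$ to every $\rho_\alpha$. When $\beta=1$ and $K=0$, the decision times play no role and we have a singular control problem.
\end{remark}

\section{Hybrid barrier strategies}\label{sec_hybrid}

Let $0\le a\le c\le b\le\infty$. The \emph{hybrid barrier strategy} $(a,c,b)$ pays the excess of the surplus over $a$ at each decision time. It pays extraordinary dividends as follows.
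\begin{enumerate}
\item If $c=b=\infty$, none are paid. This is the \emph{pure periodic barrier strategy}.
\item If $c=b<\infty$, which we allow only for $K=0$, the surplus is reflected at $b$. This is the strategy of \cite{ATW,PY}. For $a=b$ it is the \emph{pure continuous barrier strategy}.
\item If $c<b<\infty$, the surplus is brought down to $c$ whenever it is at least $b$, as in \cite{ALW2}.
\end{enumerate}
Each rule acts on the path of $X$, so it can be combined with any operating policy. Let $v_{a,c,b}(x)$ be the supremum of the resulting expected NPV over all operating policies. We call $(a,c,b)$ \emph{optimal} if $v_{a,c,b}(x)=v(x)$ for all $x\geq0$. We do not ask for the supremum over operating policies to be attained, since the menu need not be closed.

\section{Sufficient conditions for optimality}\label{sec_verif}

In Sections \ref{sec_verif} to \ref{sec_opt}, the decision times form a Poisson process with rate $r>0$. We write
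\[
\theta:=\frac r{q+r},\qquad f(p):=qp-r(1-p)^+,\quad p\in\R.
\]
The function $f$ is strictly increasing and $(q+r)$-Lipschitz, and $f(\theta)=0$. Define
\begin{align*}
\mathcal L_\alpha g(x)&:=\mu_\alpha g'(x)+\frac{\sigma_\alpha^2}2g''(x)+\int_{(0,\infty)}[g(x+z)-g(x)-zg'(x)]\Pi_\alpha(\diff z),\\
\mathcal Mg(x)&:=\max_{0\le l\le x}\{l+g(x-l)-g(x)\},\\
\mathcal Hg(x)&:=\sup_\alpha\{\mathcal L_\alpha g(x)+\rho_\alpha\}-qg(x)+r\mathcal Mg(x).
\end{align*}

\begin{lemma}[Verification lemma]\label{lem_verif}
Let $g\in C^2[0,\infty)$ be nonnegative, with $g'$ and $g''$ bounded. Suppose that $\mathcal Hg\le0$ and
\begin{equation}\label{obstacle}
g(x)-g(y)\geq\beta(x-y)-K,\qquad0\le y\le x.
\end{equation}
Then $v\le g$.
\end{lemma}

\begin{proof}
For any strategy and any bounded stopping time $\zeta\le\tau$, It\^o's formula gives
\begin{equation}\label{ito}
\E_x\big[J(\zeta)+\e^{-q\zeta}g(U(\zeta))\big]-g(x)=\E_x\Big[\int_0^\zeta\e^{-qt}\big((\mathcal L_{\alpha(t)}-q)g(U(t))+\rho_{\alpha(t)}\big)\diff t+I_p+I_c\Big].
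\end{equation}
The stochastic integrals are martingales by Assumption \ref{assump}(1). A lump sum $l$ paid at time $t\le\zeta$ out of a surplus $y$ contributes $\e^{-qt}[l+g(y-l)-g(y)]$ to $I_p$ if it is periodic, and $\e^{-qt}[\beta l-K+g(y-l)-g(y)]$ to $I_c$ otherwise. When $K=0$, the term $I_c$ also contains the integral of $\e^{-qt}(\beta-g'(U(t)))$ against the continuous part of $L_c$.

By \eqref{obstacle}, $I_c\le0$. Since $X$ does not jump at the decision times, the compensation formula gives $\E_x[I_p]\le\E_x\int_0^\zeta\e^{-qt}r\mathcal Mg(U(t))\diff t$. Hence $\E_x[J(\zeta)]\le g(x)$. Take $\zeta=t\wedge\tau$ and let $t\to\infty$.
\end{proof}

\section{Nonlinear scale functions}\label{sec_scale}

The following assumption is in force in this section and the next one only.

\begin{assump}\label{assump_temp}
We have $\theta<\beta\le1$ and $\inf_\alpha\sigma_\alpha>0$.
\end{assump}

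\subsection{Definition}
Let $\overline\Pi_\alpha(t):=\Pi_\alpha(t,\infty)$, and note that $\int_0^\infty(t\wedge1)\overline\Pi_\alpha(t)\diff t\le\int(z\wedge z^2)\Pi_\alpha(\diff z)$. For a locally Lipschitz function $\phi$ that is bounded on $(-\infty,0]$ and has a right derivative at $y$, put
\begin{align*}
\mathcal G_\alpha\phi(y)&:=\rho_\alpha+\mu_\alpha\phi(y)-\frac{\sigma_\alpha^2}2\phi'(y+)+\int_0^\infty[\phi(y-t)-\phi(y)]\overline\Pi_\alpha(t)\diff t,\\
\mathcal G\phi(y)&:=\sup_\alpha\mathcal G_\alpha\phi(y).
\end{align*}
By Fubini's theorem,
\begin{equation}\label{LG}
\mathcal L_\alpha g(x)+\rho_\alpha=\mathcal G_\alpha\phi(b-x)\qquad\text{when }g'=\phi(b-\cdot).
\end{equation}

\begin{lemma}\label{lem_exist}
For each $\gamma\geq m(\beta)$, there is a unique function $Z=Z_\gamma$ that equals $\beta$ on $(-\infty,0]$, is $C^1$ on $[0,\infty)$, and satisfies
\begin{equation}\label{volterra}
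\mathcal GZ(y)=\Psi(y):=\gamma-\int_0^yf(Z(t))\diff t,\qquad y\geq0.
\end{equation}
It depends continuously on $\gamma$, uniformly on compact sets. If $\gamma=m(\beta)$, then $Z'(0+)=0$.
\end{lemma}

The proof is in Appendix \ref{app_exist}. We call $Z$ the \emph{nonlinear scale function} of the problem. It will be the marginal value of the surplus at distance $y$ below the upper barrier.

\subsection{Monotonicity}
Suppose that $Z\le\phi$ on $(-\infty,y]$, with equality at a point $y>0$ where $\phi$ is differentiable. Then $Z'(y)\geq\phi'(y)$, and a termwise comparison gives
\begin{equation}\label{touch}
\Psi(y)=\mathcal GZ(y)\le\mathcal G\phi(y).
\end{equation}
If instead $Z\geq\phi$ on $(-\infty,y]$, with equality at $y$, the inequality is reversed.

\begin{lemma}\label{lem_exp}
Let $p>0$, $y>0$ and $e_p(t):=\e^{-\lambda t}(Z(t)-p)$.
\begin{enumerate}
\item If $e_p(y)=\max_{t\le y}e_p(t)\geq0$, then $\Psi(y)\le m(p)-q(Z(y)-p)/\lambda$.
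\item If $e_p(y)=\min_{t\le y}e_p(t)\le0$, then $\Psi(y)\geq m(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\phi(t)=p+e_p(y)\e^{\lambda t}$, we have $\mathcal G_\alpha\phi(y)=\rho_\alpha+p\mu_\alpha-(Z(y)-p)\psi_\alpha(\lambda)/\lambda$. Apply \eqref{lambda}, together with \eqref{touch} or its reverse.
\end{proof}

The next lemma is the source of the barrier structure. It relies on two facts: the modes have no negative jumps, and the same menu is available at every level of the surplus.

\begin{lemma}\label{lem_slide}
Let $0<y'<y''$. If $Z(y')>\beta$, then $Z(y'')\geq Z(y')$. If $Z(y')<\theta$, then $Z(y'')\le Z(y')$.
\end{lemma}

\begin{proof}
Suppose that $Z(y')>\be ta\vee Z(y'')$, and put $D(y):=\int_{y-h}^yZ(t)\diff t$ for $h>0$. The function $Z$ is uniformly continuous on $(-\infty,y'']$, so $D/h\to Z$ uniformly there as $h\downarrow0$. Hence, for small $h$, the maximum of $D$ over $(-\infty,y'']$ is attained at some $y<y''$ such that $Z>\beta$ on $[y-h,y]$. In particular, $y-h>0$.

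The conditions $D'(y)=0$ and $D''(y)\le0$ say that $Z(y)=Z(y-h)$ and $Z'(y)\le Z'(y-h)$. For every $\alpha$, it follows that
\begin{align*}
\mathcal G_\alpha Z(y-h)-\mathcal G_\alpha Z(y)&=\frac{\sigma_\alpha^2}2D''(y)-\int_0^\infty D'(y-t)\overline\Pi_\alpha(t)\diff t\\
&=\frac{\sigma_\alpha^2}2D''(y)+\int_{(0,\infty)}[D(y-z)-D(y)]\Pi_\alpha(\diff z)\le0.
\end{align*}
Fubini's theorem applies because $|D'(y-t)|=O(t\wedge1)$. Taking suprema over $\alpha$ gives $\Psi(y-h)\le\Psi(y)$, that is, $\int_{y-h}^yf(Z(t))\diff t\le0$. This contradicts $Z>\beta>\theta$ on $[y-h,y]$.

For the second claim, suppose that $Z(y')<\theta\wedge Z(y'')$ and take a minimum of $D$. Then $Z<\theta$ on $[y-h,y]$, and all the inequalities are reversed.
\end{proof}

For $p\geq\beta$, let
\[
y_p:=\inf\{y\geq0:Z(y)>p\}.
\]
By Lemma \ref{lem_slide}, $Z\le p$ on $(-\infty,y_p]$, while on $(y_p,\infty)$ the function $Z$ exceeds $p$ and is nondecreasing.

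\begin{lemma}\label{lem_zero}
If $\gamma=m(\beta)$, then $Z$ is nondecreasing on $\R$, and
\begin{equation}\label{growth}
\beta<Z(y)\le\beta(1+\lambda y\e^{\lambda y}),\qquad y>0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar y:=\inf\{y>0:\Psi(y)\geq m(\beta)\}$, which is positive because $f(\beta)>0$. Suppose that $Z(y')\le\beta$ for some $y'\in(0,\bar y)$. Then $e_\beta$ has a nonpositive minimum over $(-\infty,y']$ at some $y\in(0,y']$. Lemma \ref{lem_exp}(2) gives $\Psi(y)\geq m(\beta)$, a contradiction. Thus $Z>\beta$ on $(0,\bar y)$, which forces $\bar y=\infty$. Monotonicity now follows from Lemma \ref{lem_slide}.

Next, fix $y'>0$, and let $\eta>0$ be the maximum of $e_\beta$ over $(-\infty,y']$, attained at $y>0$. By $f(p)\le qp$ and Lemma \ref{lem_exp}(1),
\[
m(\beta)-q\beta y-\frac{q\eta}\lambda(\e^{\lambda y}-1)\le\Psi(y)\le m(\beta)-\frac{q\eta}\lambda\e^{\lambda y}.
\]
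Hence $\eta\le\lambda\beta y\le\lambda\beta y'$, which gives the upper bound at $y'$.
\end{proof}

\section{The selection of the barriers}\label{sec_select}

Define
\[
b(\gamma):=\inf\{y>0:\Psi(y)=0\},\qquad\mathcal K(\gamma):=\int_0^{b(\gamma)}(\beta-Z_\gamma(y))^+\diff y.
\]
Note that $\Psi(0)=\gamma>0$. We shall see that $b(\gamma)$, when finite, is the upper barrier corresponding to the fixed cost $\mathcal K(\gamma)$.

\subsection{Uniform bounds}

\begin{lemma}\label{lem_bounds}
Suppose that $b:=b(\gamma)<\infty$. Then the following hold.
\begin{enumerate}
\item $Z\geq\theta$ on $[0,b]$, and $Z(b)>\theta$.
\item $\gamma\le M+q$.
\item $q(b-y_1)^+\le\gamma$ and $f(\beta)b\le\gamma+(q+r)\mathcal K(\gamma)$.
\item $Z\le1+\lambda Mq^{-1}\e^{\lambda(M+q)/q}$ on $[0,b]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $Z(y)<\theta$ for some $y<b$, then by Lemma \ref{lem_slide} the function $\Psi$ increases on $[y,\infty)$ and never vanishes. If $Z(b)=\theta$, then Lemma \ref{lem_exp}(2) gives $0=\Psi(b)\geq m(\theta)>0$.

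(2) Suppose that $\gamma>M+q$, and let $\phi(y):=\beta-y^+$. Then $\mathcal G\phi\le M$ on $[0,1]$. Since $\mathcal GZ(0)=\gamma>\mathcal G\phi(0)$, we have $Z'(0+)<-1$, so $Z<\phi$ just to the right of zero. As long as $y\le1$ and $Z\le\phi$ on $[0,y]$, we have $\Psi(y)\geq\gamma-q>M$. By \eqref{touch}, $Z$ therefore cannot meet $\phi$ in $(0,1]$. Hence $b>1$ and $Z(1)<0$, contrary to (1).

(3) We have $\gamma=\int_0^bf(Z(y))\diff y$. The integrand is nonnegative, and is at least $q$ beyond $y_1$. It is also at least $f(\beta)-(q+r)(\beta-Z(y))^+$.

(4) We may assume that $y_1<b$. Let $y\in(y_1,b]$ maximize $e_1$ over $(-\infty,b]$. Since $\Psi(y)\geq0$, Lemma \ref{lem_exp}(1) gives $Z(y)-1\le\lambda M/q$. For $t\le b$, it follows that $Z(t)-1\le\e^{\lambda(b-y_1)}\lambda M/q$. Now use (2) and (3).
\end{proof}

\subsection{Existence of the barriers}

\begin{lemma}\label{lem_gamma}
For every $K\geq0$, there is $\gamma^*\geq m(\beta)$ such that $b(\gamma^*)<\infty$ and $\mathcal K(\gamma^*)=K$. For $K=0$, we can take $\gamma^*=m(\beta)$.
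\end{lemma}

\begin{proof}
Let $I:=\{\gamma\geq m(\beta):b(\gamma)<\infty\}$. By Lemma \ref{lem_zero}, $m(\beta)\in I$ and $\mathcal K(m(\beta))=0$. For $\gamma\in I$, Lemma \ref{lem_bounds}(1) gives $\Psi'(b(\gamma))<0$. Hence $I$ is relatively open, and $b$ and $\mathcal K$ are continuous on it.

By Lemma \ref{lem_bounds}(2), the component of $I$ containing $m(\beta)$ is a bounded interval $[m(\beta),\bar\gamma)$ with $\bar\gamma\notin I$. If $\mathcal K$ were bounded on this interval, then so would be $b$, by Lemma \ref{lem_bounds}(3). By continuity, $\Psi$ would then have a zero for $\gamma=\bar\gamma$, which is not the case. The intermediate value theorem completes the proof.
\end{proof}

Fix such a $\gamma^*$, with $\gamma^*=m(\beta)$ if $K=0$. With $Z=Z_{\gamma^*}$, define
\begin{equation}\label{candidate}
b^*:=b(\gamma^*),\quad c^*:=(b^*-y_\beta)^+,\quad a^*:=(b^*-y_1)^+,\quad w(x):=\int_{b^*-x}^{b^*}Z(y)\diff y.
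\end{equation}

\begin{proposition}\label{prop_cand}
The function $w$ is nondecreasing on $[0,\infty)$, has a Lipschitz derivative, and is $C^2$ on $[0,b^*]$. It has the following further properties.
\begin{enumerate}
\item It is concave on $[0,c^*]$. If $K=0$, then $c^*=b^*$, and $w$ is concave and $C^2$ on $[0,\infty)$.
\item $w(x)-x$ is nondecreasing on $[0,a^*]$ and nonincreasing on $[a^*,\infty)$. In particular, the maximum in $\mathcal Mw(x)$ is attained at $l=(x-a^*)^+$.
\item It satisfies \eqref{obstacle}, with equality when $y=c^*$ and $x\geq b^*$. Moreover, $\beta(b^*-c^*)\geq K$.
\item $\mathcal Hw=0$ on $[0,b^*]$, and $\mathcal Hw(x)=m(\beta)-\gamma^*-f(\beta)(x-b^*)\le0$ for $x>b^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $w'(x)=Z(b^*-x)$, the opening claims, (1) and (2) follow from Lemmas \ref{lem_exist}, \ref{lem_slide}, \ref{lem_zero} and \ref{lem_bounds}. For (3), we have $w'\geq\beta$ on $[0,c^*)$, $0\le w'\le\beta$ on $(c^*,b^*)$, and $w'=\beta$ on $[b^*,\infty)$. Moreover, $\int_{c^*}^{b^*}(\beta-w'(x))\diff x=\mathcal K(\gamma^*)=K$.

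For (4), part (2) shows that $\mathcal Mw(x)=\int_0^x(1-w'(y))^+\diff y$. Therefore
\[
qw(x)-r\mathcal Mw(x)=\int_{b^*-x}^{b^*}f(Z(y))\diff y=
\begin{cases}\Psi(b^*-x),&x\le b^*,\\ \gamma^*+f(\beta)(x-b^*),&x>b^*.\end{cases}
\]
By \eqref{LG} and \eqref{volterra}, $\sup_\alpha\{\mathcal L_\alpha w(x)+\rho_\alpha\}$ equals $\Psi(b^*-x)$ in the first case and $m(\beta)$ in the second.
\end{proof}

\begin{remark}\label{rem_linear}
For $K=0$, the barriers are determined by
\[
\int_0^{b^*}f(Z(y))\diff y=m(\beta),\qquad Z(y_1)=1,\qquad a^*=(b^*-y_1)^+.
\]
For a single mode with $\rho=0$, the generator identities in the proof of \cite[Lemma 7.1]{PY} show that $Z=\theta+(\beta-\theta)Z^{(q+r)}$ on $[0,y_1]$, where $Z^{(q+r)}$ is the usual second scale function. Thus $Z(y_1)=1$ is the condition $\mathbf C_a$ of that paper, namely $Z^{(q+r)}(y_1)=q/(\beta(q+r)-r)$.

For a general menu, adding a nonnegative constant to every $\rho_\alpha$ does not change $Z$. Hence, when $K=0$ and $a^*>0$, a penalty at ruin moves both barriers by the same amount.
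\end{remark}

\section{Optimality of the hybrid barrier strategies}\label{sec_opt}

We now drop Assumption \ref{assump_temp}.

\begin{theorem}\label{thm_main}
Suppose that Assumption \ref{assump} holds and that the decision times form a Poisson process with rate $r>0$. Let $0\le\beta\le1$ and $K\geq0$. Then some hybrid barrier strategy $(a^*,c^*,b^*)$ of the following type is optimal.
\begin{enumerate}
\item If $\beta\le r/(q+r)$, then $a^*<\infty$ and $c^*=b^*=\infty$.
\item If $\beta>r/(q+r)$ and $K=0$, then $0<c^*=b^*<\infty$. Moreover, $a^*<b^*$ when $\beta<1$, and $a^*=b^*$ when $\beta=1$.
\item If $\beta>r/(q+r)$ and $K>0$, then $a^*\le c^*\le b^*-K/\beta$ and $b^*<\infty$.
\end{enumerate}
The function $v(x)-x$ is nondecreasing on $[0,a^*]$ and nonincreasing on $[a^*,\infty)$. The function $v$ is concave on $[0,\infty)$ in cases (1) and (2), and on $[0,c^*]$ in case (3).

Under Assumption \ref{assump_temp}, the barriers and $v=w$ are given by \eqref{candidate}. In general, $v$ and the finite barriers are limits of such expressions.
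\end{theorem}

\begin{proof}
\emph{Step 1: the candidate.} Let $\epsilon_n:=1/n$, or $\epsilon_n:=0$ if Assumption \ref{assump_temp} holds. Replace each $\sigma_\alpha^2$ by $\sigma_\alpha^2+\epsilon_n$, and write $\mathcal L^n_\alpha$ and $\mathcal H_n$ for the resulting operators. This preserves $m$ and \eqref{lambda}, and increases $M$ by at most $1$.

Let $(a_n,c_n,b_n,w_n)$ be given by \eqref{candidate} for the modified menu. In cases (2) and (3), we use the given $(\beta,K)$. In case (1), we use $(\beta_n,0)$ instead, where $\theta<\beta_n\le1$ and $\beta_n\downarrow\theta$.

By Lemma \ref{lem_bounds}, the functions $w_n$ are uniformly Lipschitz and $(a_n)$ is bounded. In cases (2) and (3), $(b_n)$ is bounded as well. Pass to a subsequence along which $w_n\to w$ locally uniformly, $a_n\to a^*$, and, in cases (2) and (3), $c_n\to c^*$ and $b_n\to b^*$. In case (1), put $c^*=b^*=\infty$.

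In case (2), \eqref{growth} bounds $b_n$ away from zero and, when $\beta<1$, does the same for $b_n-a_n=b_n\wedge y_1$. When $\beta=1$, it gives $a_n=b_n$. The other stated properties of the barriers, and those of $v$ with $w$ in its place, pass to the limit from Proposition \ref{prop_cand}. It remains to prove that $v\le w\le v_{a^*,c^*,b^*}$.

\emph{Step 2: the upper bound.} Let $\varphi$ be a smooth probability density with compact support in $(0,1)$, and write $g^\varphi(x):=\int g(x+t)\varphi(t)\diff t$. This averaging commutes with $\mathcal L^n_\alpha$, and $\mathcal M(g^\varphi)\le(\mathcal Mg)^\varphi$. Hence Proposition \ref{prop_cand}(4) gives, for every $\alpha$,
\[
\mathcal L_\alpha w_n^\varphi+\frac{\epsilon_n}2(w_n^\varphi)''+\rho_\alpha-qw_n^\varphi+r\mathcal Mw_n^\varphi\le0.
\]
The first two derivatives of $w_n^\varphi$ converge boundedly to those of $w^\varphi$. Therefore $\mathcal Hw^\varphi\le0$.

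The function $w^\varphi$ also satisfies \eqref{obstacle}. In cases (2) and (3) this follows from Proposition \ref{prop_cand}(3), and in case (1) from $w_n'\geq\theta\geq\beta$. Lemma \ref{lem_verif} gives $v\le w^\varphi$. Letting $\varphi$ concentrate at zero, we obtain $v\le w$.

\emph{Step 3: an operating policy.} Fix $x>0$ and $\eta\in(0,1)$. Take $n$ so large that each finite barrier differs from its $n$-th approximation by less than $\eta$. Extend $w_n$ linearly to the negative half-line. Let $E:=[0,\infty)$ in cases (1) and (2), and $E:=[0,b_n]$ in case (3).

Each function $\mathcal L^n_\alpha w_n+\rho_\alpha$ is continuous on $E$. So is their supremum, by Proposition \ref{prop_cand}(4). In cases (1) and (2), all these functions are constant on $[b_n,\infty)$. By compactness, there are $\delta>0$ and a Borel map $\hat\alpha:E\to A$ with finite range such that the mode $\hat\alpha(y)$ attains the supremum to within $\eta$ throughout $E\cap[y-\delta,y+\delta]$.

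We pay dividends according to $(a^*,c^*,b^*)$, and choose the modes by watching an auxiliary process $Y$ up to a time $\zeta$. In cases (1) and (2), let $Y:=U+\eta$ and $\zeta:=\tau$. In case (3), let $B'$ be an independent Brownian motion and
\[
Y:=U+\sqrt{\epsilon_n}B'-2\eta,\qquad\zeta:=\tau\wedge\inf\{t:Y(t)\le0\}\wedge\zeta',\qquad\zeta':=\inf\{t:\sqrt{\epsilon_n}|B'(t)|=\eta\}.
\]
In all cases, $|Y-U|\le3\eta$ up to $\zeta$. In case (3), we also have $0<Y\le b^*-\eta<b_n$ before $\zeta$.

Use the mode $\hat\alpha(Y(0))$ until $Y$ has moved by $\delta$, then select again in the same way, and so on. The switching times cannot accumulate, because $Y$ has left limits. After $\zeta$, use the mode $\alpha_0$. All payoffs after $\zeta$ are nonnegative, since $\rho_{\alpha_0}\geq0$ and, in case (3), $\beta(b^*-c^*)\geq K$.

\emph{Step 4: the lower bound.} Apply \eqref{ito} to $w_n(Y)$ up to $t\wedge\zeta$. In case (3), the generator acting on $w_n$ is $\mathcal L_\alpha^n$, and it is evaluated only where $w_n$ is $C^2$. In cases (1) and (2), the generator is $\mathcal L_\alpha$, and $\mathcal L_\alpha w_n\geq\mathcal L^n_\alpha w_n$ by concavity. We estimate the terms in turn. The constants in $O(\eta)$ do not depend on $n$ or $t$.

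(i) Each periodic dividend is within $4\eta$ of the maximizer $(Y-a_n)^+$ in $\mathcal Mw_n(Y)$. By the Lipschitz bound and the choice of modes, the time integral and $I_p$ together have expectation at least
\[
\E_x\int_0^{t\wedge\zeta}\e^{-qs}\mathcal H_nw_n(Y(s))\diff s-O(\eta).
\]
By Proposition \ref{prop_cand}(4), $\mathcal H_nw_n(Y)$ is zero in case (3) and is at least $-2\eta f(\beta)$ in case (2). In case (1), it is at least $-f(\beta_n)Y$. By \eqref{budget}, the contribution of this last bound vanishes as $n\to\infty$.

(ii) In case (1), $I_c=0$. In case (2), extraordinary dividends move $Y$ within $[b_n,\infty)$, where $w_n'=\beta$, so again $I_c=0$. In case (3), each of them moves $Y$ from above $b_n-4\eta$ to within $4\eta$ of $c_n$. By Proposition \ref{prop_cand}(3), it contributes at least $-O(\eta)$ before discounting. Each payment is at least $K/\beta$, so \eqref{budget} bounds their expected discounted number. Thus $\E_x[I_c]\geq-O(\eta)$.

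(iii) On $\{t<\zeta\}$, the expected terminal term vanishes as $t\to\infty$, because $\E_x[U(t)]\le x+Mt$. At $\zeta$, we have $w_n(Y(\zeta))\le O(\eta)$, unless we are in case (3) and $\zeta=\zeta'$. In that event $Y(\zeta)\le b^*$, and $\E[\e^{-q\zeta'}]\to0$ as $n\to\infty$.

The expected NPV is therefore at least $w_n(x)-O(\eta)-o(1)$ as $n\to\infty$. The construction is pathwise in $B'$, so by Fubini's theorem some fixed path of $B'$ does at least as well, and this path gives an $\mathbb F$-predictable policy. Letting $n\to\infty$ and then $\eta\downarrow0$, we obtain $v_{a^*,c^*,b^*}(x)\geq w(x)$.
\end{proof}

\section{Necessity of Poissonian decision times}\label{sec_converse}

We return to a general gap distribution $F$. The problem regenerates at each decision time, where a firm with surplus $x$ chooses the amount $y\in[0,x]$ to retain so as to maximize $v(y)-y$. We say that \emph{the periodic decision is of barrier type} if there is $a\in[0,\infty]$ such that $y=x\wedge a$ is a maximizer for every $x$. This fails whenever, for some $x_0>0$,
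\begin{equation}\label{failure}
v(x_0)-x_0<\sup_{0\le y\le x_0}\{v(y)-y\}<\sup_{y\geq0}\{v(y)-y\}.
\end{equation}
Indeed, a firm with surplus $x_0$ must then pay a dividend, while a sufficiently rich firm must retain more than $x_0$.

Write $T:=T_1$ and $\omega:=\operatorname{ess\,sup}T$. The analogue of $\theta$ is the right-continuous function
\[
\theta(s):=\E[\e^{-q(T-s)}\mid T>s],\qquad0\le s<\omega.
\]
We put $\theta_0:=\theta(0)\in(0,1)$.

\begin{theorem}\label{thm_converse}
Suppose that $F$ is not exponential. Let $q>0$, $K\geq0$ and $0\le\beta\le\inf_s\theta(s)$; in particular, $\beta=0$ is allowed.
\begin{enumerate}
\item There is a menu with three modes for which \eqref{failure} holds. Each mode is a unit downward drift plus Poissonian gains of a constant size, and has positive mean and nonnegative running payoff.
\item If $\liminf_{t\downarrow0}F(t)/t=0$, there is such a menu with two modes and no running payoff.
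\end{enumerate}
\end{theorem}

Part (2) covers equally spaced times and Erlang times of order at least two. For these, $\inf_s\theta(s)=\theta_0$, so any $\beta<1$ is allowed when $q$ is small. The theorem says nothing about menus with a single mode.

The menus in Theorem \ref{thm_converse} satisfy Assumption \ref{assump}. Together with Theorem \ref{thm_main}, this gives the following characterization.

\begin{corollary}
Fix $q>0$ and a renewal process of decision times. The periodic decision is of barrier type for all menus satisfying Assumption \ref{assump}, all $\beta\in[0,1]$ and all $K\geq0$ if and only if the renewal process is a Poisson process.
\end{corollary}

The idea of the construction is as follows. One mode is the most profitable but almost never produces a gain. A second mode refills the surplus almost at once, at an expected cost $k$. The third refills it at no cost, but only at certain times since the last decision. A reserve that lasts until such a time is worth distinctly more than one that just fails to.

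\subsection{The loss of a strategy}
Consider a finite menu of the kind described in Theorem \ref{thm_converse}. Let $S(t)$ be the time elapsed since the last $T_i\le t$. Let $R_i$ be the surplus just after the periodic dividend at $T_i$, with $R_0=x$. Define
\[
g_\alpha(s):=\rho_\alpha+\mu_\alpha\theta(s),\qquad g^*:=\max_\alpha g_\alpha,\qquad\Lambda:=\E\int_0^\infty\e^{-qt}g^*(S(t))\diff t.
\]
We call $\xi(t):=g^*(S(t))-g_{\alpha(t)}(S(t))1_{\{t<\tau\}}\geq0$ the \emph{loss rate}.

\begin{lemma}\label{lem_loss}
If $\beta\le\inf_s\theta(s)$, then every strategy satisfies
\begin{equation}\label{loss}
x+\Lambda-v_\pi(x)=\E_x\Big[(1-\theta_0)\sum_{i\geq0}\e^{-qT_i}R_i+\int_0^\infty\e^{-qt}\xi(t)\diff t+\Xi\Big].
\end{equation}
Here $\Xi$ accumulates nonnegative charges for the extraordinary dividends, and $\Xi=0$ if there are none.
\end{lemma}

The proof is in Appendix \ref{app_loss}. We call \eqref{loss} the \emph{loss} of $\pi$, and put
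\[
\ell(x):=x+\Lambda-v(x),\qquad\ul(x):=\inf_{0\le y\le x}\ell(y),\qquad\ell^*:=\inf_{y\geq0}\ell(y).
\]
Then $\ell(x)\geq(1-\theta_0)x$ and $\ul\le\ell(0)=\Lambda$. By dynamic programming, the least remaining loss of a firm that reaches $T_i$ with surplus $y$ is $\e^{-qT_i}\ul(y)$. Condition \eqref{failure} reads
\begin{equation}\label{failure2}
\ell(x_0)>\ul(x_0)>\ell^*.
\end{equation}

\subsection{Proof of Theorem \ref{thm_converse}(1)}
\emph{Step 1: the constants.} Suppose first that $\theta(\cdot)$ is constant. Then $\int_{(s,\infty)}\e^{-qt}F(\diff t)=\theta_0\e^{-qs}(1-F(s))$ for all $s\geq0$. Differentiating in the sense of measures gives $(1-\theta_0)F(\diff s)=q\theta_0(1-F(s))\diff s$, so $F$ is exponential.

Hence there is a sign $\varsigma\in\{-1,1\}$ with $\sup_s\varsigma\theta(s)>\varsigma\theta_0$. For $\kappa$ strictly between these two numbers, let $s(\kappa):=\inf\{s:\varsigma\theta(s)>\kappa\}$. This is a nondecreasing function with values in $(0,\omega)$. Fix a point $\kappa$ at which it is continuous. Put $s_0:=s(\kappa)$, choose $\bar s\in(s_0,\omega)$, and let
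\[
p:=\E[\e^{-qT};T>\bar s]>0,\qquad k_0:=(1-\theta_0)^2s_0/4,\qquad H(k):=\inf_{x>0}(x+k\e^{-qx}).
\]
We have $H(k)\le k$, and $H(k)=o(k)$ as $k\to\infty$. Choose $k_1>k_0$ with $H(k_1)<pk_1$. Choose also
\[
s_0/2<x_0<s_0<x_1<\bar s\qquad\text{with}\qquad x_1-x_0<pk_0.
\]
By the continuity of $s(\cdot)$ at $\kappa$ and the right-continuity of $\theta(\cdot)$, there are $\kappa'<\kappa$ and $s_0\le s_1<s_2<x_1$ such that
\begin{equation}\label{ages}
\varsigma\theta\le\kappa'\ \text{ on }[0,x_0],\qquad\varsigma\theta>\kappa\ \text{ on }[s_1,s_2].
\end{equation}

\emph{Step 2: the menu.} Let $k\in[k_0,k_1]$ and let $n$ be large. In every mode, the surplus decreases at unit speed between gains. The other data are as follows.
\[
\begin{array}{c|ccc}
\text{mode}&\text{rate of gains}&\text{size of gains}&\text{running payoff}\\ \hline
0&1/n&n^3&n^2\\
1&n&n&n^2-kn\\
2&n&n+\varsigma\sqrt n&n^2-\kappa n^{3/2}
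\end{array}
\]
Then
\[
g_0-g_1=kn,\qquad g_2(s)-g_0(s)=n^{3/2}(\varsigma\theta(s)-\kappa),\qquad n^2\le g^*\le3n^2.
\]
Below, $o(1)$ refers to $n\to\infty$ and is uniform in $k$. By a \emph{free mode} we mean a maximizer of $g_\alpha(S(t-))$. Before ruin, its loss rate is zero for almost every $t$.

\emph{Step 3: an upper bound.} Start from $x\geq n^{-1/2}$, and pay nothing until the first decision time after the first gain. From that decision time on, proceed nearly optimally. Until then, use a free mode, with one exception: if the surplus falls to $n^{-1/2}$ before the first gain, use the better of modes 1 and 2 until a gain arrives.

The decision times before the first gain, together with $T_0$, contribute at most $(1-\theta_0)x\sum_i\theta_0^i=x$ to the loss. The exceptional phase begins at time $x-n^{-1/2}$, has loss rate at most $kn$, and has mean duration at most $1/n$. It ends in ruin with probability at most $\e^{-\sqrt n}$, which contributes $O(n^2\e^{-\sqrt n})$. After a gain, the surplus stays above $n/4$ for at least $n/4$ units of time. The event that no decision time comes in that period contributes $O(n^2\e^{-qn/4})$. Hence
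\begin{equation}\label{upper}
\ell(x)\le x+k\e^{-qx}+\theta_0\ul(n/4)+o(1),\qquad x\geq n^{-1/2}.
\end{equation}
Taking $x=n^{-1/2}$ shows that $\ul(n/4)$ is bounded. Since $\ell(y)\geq(1-\theta_0)y$, it follows that $\ul(n/4)=\ell^*$ for large $n$. Therefore
\begin{equation}\label{upper2}
(1-\theta_0)\ell^*\le H(k)+o(1),\qquad\ul(n^{-1/2})\le\ell^*+k+o(1).
\end{equation}

\emph{Step 4: a lower bound.} Put $d(y):=k\wedge(\ul(y^+)-\ell^*)$. This function is nonincreasing. For large $n$, it equals $k$ on $(-\infty,0]$, because $\ul(0)=\Lambda\to\infty$.

Consider any strategy started from $x\le x_0$, and let $G$ be the event that a gain arrives before $T\wedge x_0\wedge\tau$. By \eqref{ages}, in that period modes 1 and 2 have loss rate at least $kn$, which is $k$ times their rate of gains. Mode 0 produces a gain in that period with probability at most $x_0/n$. The compensation formula thus gives
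\[
\E_x\int_0^T\e^{-qt}\xi(t)\diff t\geq k\,\E_x[\e^{-qT};G]-o(1).
\]
The loss from $T$ on is always at least $\e^{-qT}\ell^*$. Outside $G$, the surplus at $T$ is at most $(x_0-T)^+$, so this loss is at least $\e^{-qT}(\ell^*+d(x_0-T))$. Since $d\le k$, we obtain
\begin{equation}\label{lower}
\ell(x)\geq(1-\theta_0)x+\theta_0\ell^*+\E[\e^{-qT}d(x_0-T)]-o(1),
\end{equation}
uniformly in $x\in[0,x_0]$.

\emph{Step 5: comparison of $x_0$ and $x_1$.} Start from $x_1$ and use a free mode until $T$. If $T\le s_2$, the surplus at $T$ is at least $x_1-T\geq x_1-s_2>0$. By \eqref{upper2}, the remaining loss is then at most $\e^{-qT}(\ell^*+d(x_0-T))+o(1)$.

If $T>s_2$, then by \eqref{ages} mode 2 is used throughout $(s_1,s_2]$. A gain therefore arrives by time $s_2$, except with probability at most $\e^{-n(s_2-s_1)}$. Arguing as in Step 3, we get
\[
\ell(x_1)\le(1-\theta_0)x_1+\theta_0\ell^*+\E[\e^{-qT}d(x_0-T);T\le s_2]+o(1).
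\]
Comparison with \eqref{lower} shows that, for large $n$ and all $k\in[k_0,k_1]$,
\begin{equation}\label{hump}
\ell(x_0)-\ell^*\geq\ell(x_0)-\ell(x_1)\geq pk-(x_1-x_0)-o(1)>0.
\end{equation}

\emph{Step 6: the choice of $k$.} Fix a large $n$. For $k=k_0$, \eqref{upper2} gives $\ell^*<(1-\theta_0)x_0$, and hence $\ul(x_0)=\ell^*$. For $k=k_1$, \eqref{lower} and \eqref{upper2} give
\[
\ul(x_0)-\ell^*\geq pk_1-H(k_1)-o(1)>0.
\]
The function $\ell$ is $(n/q)$-Lipschitz in $k$, uniformly in $x$. There is thus a largest $k^*\in[k_0,k_1)$ for which $\ul(x_0)=\ell^*$. By \eqref{hump}, $\ell(x_0)>\ul(x_0)$ at $k^*$. This inequality persists for $k$ slightly larger than $k^*$, where also $\ul(x_0)>\ell^*$. This is \eqref{failure2}. \qed

\subsection{Proof of Theorem \ref{thm_converse}(2)}
Choose $k$ with $H(k)<k\theta_0/2$. Then choose $x_0>0$ such that
\[
kF(x_0)<\min\{(1-\theta_0)x_0,\ k\theta_0/2\}.
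\]
Keep only modes 0 and 1, remove their running payoffs, and change the size of the gains in mode 0 to $n^3+kn^2$. Now $g_0(s)-g_1(s)=kn\theta(s)$, and we still have $g^*\le3n^2$ and $\Lambda\to\infty$.

In expectation, the loss from using mode 1 amounts to a charge $k$ for each of its gains, paid at the next decision time. Step 4 therefore applies unchanged. In Step 3, the term $k\e^{-qx}$ of \eqref{upper} improves to $k(\e^{-qx}\wedge\theta_0)$. Since $\E[\e^{-qT}d(x_0-T)]\geq k(\theta_0-F(x_0))$, we obtain, for large $n$,
\begin{align*}
\ell(x_0)-\ul(x_0)&\geq\ell(x_0)-\ell(n^{-1/2})\geq(1-\theta_0)x_0-kF(x_0)-o(1)>0,\\
\ul(x_0)-\ell^*&\geq k(\theta_0-F(x_0))-H(k)-o(1)>0.
\end{align*}
This is \eqref{failure2}. \qed

\appendix

\section{Proof of Lemma \ref{lem_exist}}\label{app_exist}

Write $Z(y)=\beta+\int_0^yh(t)\diff t$ for $y\geq0$, and let $\nu_\alpha(t):=\int_t^\infty\overline\Pi_\alpha(u)\diff u$. The integral in $\mathcal G_\alpha Z(y)$ equals $-\int_0^yh(y-t)\nu_\alpha(t)\diff t$. Since $\sigma_\alpha$ is bounded and bounded away from zero, \eqref{volterra} is equivalent to $h=\mathcal Th$, where
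\[
\mathcal Th(y):=\sup_\alpha\frac2{\sigma_\alpha^2}\Big\{\rho_\alpha+\mu_\alpha Z(y)-\int_0^yh(y-t)\nu_\alpha(t)\diff t-\gamma+\int_0^yf(Z(t))\diff t\Big\}.
\]
By Assumption \ref{assump}(1),
\[
\delta(u):=\sup_\alpha\int_0^\infty\e^{-ut}\nu_\alpha(t)\diff t\le\sup_\alpha\int_{(0,\infty)}\Big(z^2\wedge\frac zu\Big)\Pi_\alpha(\diff z)\longrightarrow0\qquad\text{as }u\to\infty.
\]
The nonincreasing kernels $\nu_\alpha$ are thus uniformly integrable on bounded intervals. For continuous $h$, the expressions in braces are then equicontinuous in $y$, so $\mathcal T$ maps $C[0,\bar y]$ into itself for every $\bar y>0$.

In the norm $\sup_y\e^{-uy}|h(y)|$, the Lipschitz constant of $\mathcal T$ is at most
\[
\frac2{\inf_\alpha\sigma_\alpha^2}\Big(\frac Mu+\delta(u)+\frac{q+r}{u^2}\Big),
\]
which is less than $1$ for large $u$. Moreover, $\mathcal T$ is Lipschitz in $\gamma$. The contraction principle gives existence, uniqueness and continuous dependence. Finally, $h(0)=\sup_\alpha2\sigma_\alpha^{-2}(\rho_\alpha+\beta\mu_\alpha-\gamma)$, which is zero when $\gamma=m(\beta)$. \qed

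\section{Proof of Lemma \ref{lem_loss}}\label{app_loss}

Recall that all processes are stopped at $\tau$. The periodic dividend at $T_{i+1}$ is
\[
R_i-R_{i+1}+\int_{[T_i,T_{i+1})}\diff(X-L_c)(t).
\]
Multiply by $\e^{-qT_{i+1}}$, take expectations, and sum over $i\geq0$. The sums converge because the conditional mean of $R_i$, given all the decision times, is at most $x+MT_i$. Since $\E_x[\e^{-qT_{i+1}}R_i]=\theta_0\E_x[\e^{-qT_i}R_i]$, the terms $R_i-R_{i+1}$ give
\[
x-(1-\theta_0)\sum_{i\geq0}\E_x[\e^{-qT_i}R_i].
\]
The martingale part of $X$ remains a martingale when all the decision times are given, so it contributes nothing. If $T^+(t)$ denotes the first decision time after $t$, then the optional projection of $\e^{-qT^+(t)}$ is $\e^{-qt}\theta(S(t))$. The integrals therefore give
\[
\E_x\Big[\int_0^\tau\e^{-qt}\theta(S(t))\mu_{\alpha(t)}\diff t-\int_{[0,\infty)}\e^{-qt}\theta(S(t))\diff L_c(t)\Big].
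\]
Adding the running payoff and the net extraordinary dividends yields \eqref{loss}, with
\[
\Xi=\int_{[0,\infty)}\e^{-qt}\big(\theta(S(t))-\beta\big)\diff L_c(t)+K\sum_{t\geq0}\e^{-qt}1_{\{\Delta L_c(t)>0\}}\geq0.
\]
\qed

\end{document}
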